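\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Min-max statistics under higher moments]{The discrepancy in min-max
statistics under higher moments, and a cube-root obstruction for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We couple the min-max statistics of two sums of independent random matrices
with finite $q$-th moments, for every $q\ge2$ and arbitrary covariances. Only
the moments up to order $\max(2,\lceil q/2\rceil)$ have to be compared. For
normalized sums of $k$ centered i.i.d.\ matrices with $s\ge2$ equal moments,
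whose largest entries have bounded moments of order $2s$, the error is
$k^{-1/2+1/(2s)}$ times a power of the logarithm of the dimension. Both factors
are optimal under this assumption. The inequality extends to iterated min-max
statistics of tensors. For these we show that Gaussian approximation at a rate
near $k^{-1/2}$, recently established for maxima, is impossible: for certain
tensors of order $O(\log^2k)$ with sides of length two and summands with
entries $\pm k^{-1/2}$, every coupling has error at least $ck^{-1/3}$ with
probability tending to one.
\end{abstract}

\maketitle

\section{Main Result and Introduction}

Let $X$ and $X'$ be random arrays of shape $n_1\times\dots\times n_d$, with
$N=n_1\cdots n_d\ge2$ entries, and put
\[
T(x)=\min_{j_1}\max_{j_2}\min_{j_3}\cdots x_{j_1,\dots,j_d},
\qquad K=d\log(eN).
\]
The principal case is that of $n\times m$ matrices, where
$T(x)=\min_i\max_jx_{i,j}$ and $K=2\log(enm)$. We ask how closely $T(X)$ and
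$T(X')$ can be coupled. Throughout, $\|x\|$ is the largest absolute entry of an
array $x$.

Comparison inequalities for min-max statistics of Gaussian arrays go back to
Gordon \cite{Gor} and Kahane \cite{Kah}. Chatterjee \cite{Cha} bounded the
error in the Sudakov--Fernique inequality, and Peccati and Turchi \cite{PT} did
the same for Gordon's inequality. For normalized sums of $k$ independent terms,
Chernozhukov, Chetverikov and Kato \cite{CCK} coupled the maximum with its
Gaussian counterpart at the rate $k^{-1/6}$, up to logarithms. Belloni, Bugni
and Chernozhukov \cite{BBC} obtained that rate for the min-max statistic. For
two general matrices, Chen, Chen and Wei proved the following result. We state
it as the existence of a coupling, which is what their use of Strassen's theorem
provides.

\begin{theorem}[\cite{CCW}]\label{thm:old}
Let $X,X'$ be centered $n\times m$ random matrices with finite third moments.
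Put $B_1=\E\|X^{\otimes2}-\E X^{\otimes2}\|$ and $B_2=\E\|X\|^3$, define
$B_1',B_2'$ from $X'$ in the same way, and let
$B_3=\|\E X^{\otimes2}-\E X'^{\otimes2}\|$. Given $\beta,\delta>0$, put
$\phi=\beta(1+\delta)$ and
$\lambda=\frac{\log n}{\beta\delta}\vee\frac{\log m}{\beta}$. For every
$\tau>1/\phi$ there is a coupling such that
\[
\Pp\big(|T(X)-T(X')|>2\lambda+3\tau\big)\le
\frac{\varepsilon_0+C\phi\tau^{-1}\big(B_1+B_1'+B_3+\phi(B_2+B_2')\big)}
{1-\varepsilon_0},
\]
where $\varepsilon_0=\phi\tau e^{(1-\phi^2\tau^2)/2}$.
\end{theorem}

More is known about maxima. Using the randomized Lindeberg method of Deng and
Zhang \cite{DZ}, Koike \cite[Lemma 4.1]{Koi} reached the coupling rate
$k^{-1/4}$. Over rectangles, with unrestricted correlations, Gao and Zhang
\cite{GZ} obtained the rate $k^{-1/3}$. Chernozhukov, Chetverikov, Kato and
Koike \cite{CCKK} and Lopes and Masini \cite{LM} then obtained $k^{-1/2}$, again
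up to logarithms. The event $\{\min_i\max_jx_{i,j}\le y\}$ is a union of $n$
rectangles and is not covered by these theorems. When the summands of two sums
share $s$ moments, Lindeberg's method makes use of a moment of order $s+1$ and
gives the coupling rate $k^{-1/2+1/(s+1)}$; see \cite[Lemma 4.4]{Koi} for maxima
and Cattaneo, Masini and Underwood \cite{CMU} for whole vectors.

Our main result shows that $s$ shared moments allow one to make use of $2s$
moments. Suppose that
\begin{equation}\label{eq:model}
X=\mu+G+\sum_{a=1}^k\xi_a,\qquad X'=\mu+G'+\sum_{a=1}^k\xi_a'.
\end{equation}
Here $\mu$ is deterministic, the arrays $G,\xi_1,\dots,\xi_k$ are independent
and centered, and $G$ is Gaussian with covariance $\Gamma$. The same is assumed
for the primed arrays. Any of these terms may be zero, and the entries of a term
may depend on each other arbitrarily. For $q\ge2$ put
$s=2\vee\lceil q/2\rceil$, and for $2\le r\le s$ define
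\begin{gather*}
M_q=\sum_a\big(\E\|\xi_a\|^q+\E\|\xi_a'\|^q\big),\qquad
m_{a,r}=\E\xi_a^{\otimes r}-\E\xi_a'^{\otimes r},\\
\Delta_r=\Big\|1_{\{r=2\}}(\Gamma-\Gamma')+\sum_am_{a,r}\Big\|
+1_{\{r\le s-2\}}\sum_a\|m_{a,r}\|.
\end{gather*}
For $q\le6$ the last sum is absent, and $\Delta_r$ is simply the largest
difference between corresponding $r$-th central moments of $X$ and $X'$. We
write $W_q$ for the Wasserstein distance of order $q$.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $M_q<\infty$. There is a constant $C_q$, depending only on $q$,
such that
\begin{equation}\label{eq:main}
W_q\big(T(X),T(X')\big)\le C_q\Big(\sum_{r=2}^{s}K^{1-1/r}\Delta_r^{1/r}
+K^{1-1/q}M_q^{1/q}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Take $d=2$, $k=1$, $q=3$ and $G=G'=0$, so that $\Delta_2=B_3$ and
$M_3=B_2+B_2'$. By \eqref{eq:main} and Markov's inequality, a single coupling
satisfies
\[
\Pp\big(|T(X)-T(X')|>x\big)\le C\big(KB_3x^{-2}+K^2(B_2+B_2')x^{-3}\big)
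\]
for all $x>0$. For $x=2\lambda+3\tau$ we have $x\ge\tau$ and $K/x\le C\phi$,
because $\lambda\phi\ge\log(nm)$. This gives Theorem \ref{thm:old} with
$\varepsilon_0$, $B_1$ and $B_1'$ deleted. The Gaussian case treated in
\cite{CCW} follows in the same way by taking $\xi_1=\xi_1'=0$.
\end{remark}

The main interest of Theorem \ref{thm:main} lies in the range $q>4$, where it
gives rates faster than $k^{-1/4}$. The choice $q=2s$ yields the following.

\begin{corollary}\label{cor:iid}
Let $s\ge2$ be an integer and $X=\mu+k^{-1/2}\sum_{a\le k}\zeta_a$, where the
$\zeta_a$ are i.i.d., centered and satisfy $\E\|\zeta_1\|^{2s}\le1$. Suppose
that one of the following holds.
\begin{enumerate}
\item[(i)] $X'$ is a sum of the same kind with the same $\mu$ and $k$, and
$\E\zeta_1^{\otimes r}=\E\zeta_1'^{\otimes r}$ for $r\le s$.
\item[(ii)] $X'$ is Gaussian with the mean and covariance of $X$, and either
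$s=2$, or $s=3$ and $\E\zeta_1^{\otimes3}=0$.
\end{enumerate}
Then
\[
W_{2s}\big(T(X),T(X')\big)\le C_sK^{1-1/(2s)}k^{-1/2+1/(2s)}.
\]
\end{corollary}

For matrices, the last term of \eqref{eq:main} cannot be improved. After
rescaling, the next statement also shows that Corollary \ref{cor:iid} is
optimal in both $k$ and the dimensions when $k\ge\log_2(nm)$.

\begin{proposition}\label{prop:sharp}
Let $q\ge2$, $nm\ge2$ and $k\ge\log_2(nm)$. There are $n\times m$ matrices
$X,X'$, each a sum of $k$ i.i.d.\ bounded and symmetrically distributed terms,
such that $m_{a,r}=0$ for $r\le s$ and
\[
|\E T(X)-\E T(X')|\ge c_qK^{1-1/q}M_q^{1/q}>0.
\]
The same lower bound holds if $X'$ is replaced on the left by the centered
Gaussian matrix with the covariance of $X$.
\end{proposition}

In view of \cite{CCKK,LM}, one might expect that equal covariances alone give
the rate $k^{-1/2}$ for bounded summands, up to a power of $K$. Our second
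theorem shows that this is false for tensors.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,k_0>0$ with the following property. Let
$k\ge k_0$ and $0<\gamma\le1/12$. There is a tensor
$X=\mu+k^{-1/2}\sum_{a\le k}\zeta_a$ of shape $2\times\dots\times2$ and order
$d\le C\gamma^{-1}\log k$, with centered i.i.d.\ $\zeta_a$ having entries
$\pm1$, such that
\begin{equation}\label{eq:lower}
\Pp\big(T(X)\ge ck^{-1/3-\gamma}\big)\ge1-\frac1k,\qquad
\Pp\big(T(X')\le-ck^{-1/3-\gamma}\big)\ge1-\frac1k,
\end{equation}
where $X'$ is Gaussian with the mean and covariance of $X$.

For fixed $\gamma$ and all sufficiently large $k$, one may instead take a shape
whose order $d$ depends only on $\gamma$ and for which $\log N\le k^\gamma$.
\end{theorem}

\begin{remark}
For fixed $\gamma$, the first tensor has polynomially many entries in $k$. For
$\gamma=1/\log k$ it has order $O(\log^2k)$, and in every coupling
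$T(X)-T(X')\ge c'k^{-1/3}$ with probability at least $1-2/k$. Writing $X'-\mu$
as a sum of $k$ i.i.d.\ Gaussian terms, we see that for $q>6$ the terms with
$r\ge3$ cannot all be removed from \eqref{eq:main}. The second tensor rules out
every Gaussian approximation bound for $W_1$ of the form
$C(d)k^{-\alpha}(\log N)^A$ with $\alpha>1/3$ and $A$ independent of $d$.
Theorem \ref{thm:lower} makes no claim about $d=2$.
\end{remark}

\subsection{Notation}
For a random array $U$ we write $\|U\|_p=(\E\|U\|^p)^{1/p}$. For real random
variables, $W_q(U,V)$ is the minimum of $\|U-V\|_q$ over all couplings. The
quantile coupling attains it for every $q$. A coupling of $T(X)$ and $T(X')$
extends to one of $X$ and $X'$ through conditional distributions. The tensor of
$r$-th derivatives of $f$ is $D^rf$, the sum of its absolute entries is
$|D^rf|_1$, and $D^rf[U]$ is its pairing with an $r$-tensor $U$ over $\R^N$.
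Thus $|D^rf[U]|\le|D^rf|_1\|U\|$. The constants $c,C$, and those implied by
$O(\cdot)$, depend at most on $q$. They are absolute in the proof of Theorem
\ref{thm:lower}.

\section{Proof of the main results}

We first smooth $T$ and reduce Theorem \ref{thm:main} to a differential
inequality along a path from $X'$ to $X$. The key step, Lemma \ref{lem:key},
removes the Taylor terms of orders $s+1,\dots,2s-1$ without any matching of the
corresponding moments. The lower bounds are proved last.

Define $F$ by replacing each maximum and minimum in $T$ by
\[
d\log\sum_ie^{u_i/d}\qquad\text{and}\qquad-d\log\sum_ie^{-u_i/d},
\]
respectively. For matrices this type of smoothing is used in \cite{BBC,PT}.
The replacement at level $i$ costs at most $d\log n_i$, so
\begin{equation}\label{eq:FT}
|F(x)-T(x)|\le K.
\end{equation}
As in \cite{GZ,CCKK}, we use a logistic cutoff. With
$\sigma(y)=(1+e^{-y})^{-1}$, put
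\[
f_y(x)=\sigma(y-F(x)),\qquad \rho_y(x)=\sigma'(y-F(x)).
\]

\begin{lemma}\label{lem:smooth}
For $r\ge1$, $y\in\R$ and $x,h\in\R^N$,
\[
|D^rf_y(x)|_1\le C_r\rho_y(x),\qquad \rho_y(x+h)\le e^{\|h\|}\rho_y(x),
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $g$ be one smoothed maximum or minimum. Its gradient is a probability
vector $p$. The tensor $D^lg$ is $\pm d^{1-l}$ times the $l$-th cumulant tensor
of a random standard basis vector with law $p$. Every moment tensor of this
vector has $|\cdot|_1$ equal to one. Hence $|D^lg|_1\le C_l/d$ for $l\ge2$.

Let $a_r(i)$ be the supremum of $|D^r\cdot|_1$ over $x$ and over the functions
obtained after $i$ levels of the recursion defining $F$. Then $a_1(i)\le1$, and
$a_r(0)=0$ for $r\ge2$. By the chain rule,
\[
a_r(i)\le a_r(i-1)+\frac{C_r}{d}\sum_{\mathcal P}\prod_{B\in\mathcal P}
a_{|B|}(i-1),
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$ with at least two
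blocks. There are $d$ levels, so induction on $r$ gives $a_r(i)\le C_r$ for all
$i\le d$. The first claim follows from the chain rule and
$|\sigma^{(l)}|\le C_l\sigma'$. The second follows from $|\sigma''|\le\sigma'$
and $|DF|_1\le1$.
\end{proof}

The next lemma bounds a Wasserstein distance by the integral of a velocity, in
the manner of Otto and Villani \cite{OV}.

\begin{lemma}\label{lem:path}
Let $S_t$, $0\le t\le1$, be random arrays, with $S_0,S_1\in L^q$. Suppose that
$\Psi(t,y)=\E f_y(S_t)$ is continuous on $[0,1]\times\R$ and continuously
differentiable on $(0,1)\times\R$. Suppose also that
\[
|\partial_t\Psi(t,y)|\le\E[R_t\rho_y(S_t)]\qquad(0<t<1,\ y\in\R),
\]
where the random variables $R_t\ge0$ do not depend on $y$ and
$\|R_t\|_q\le v(t)$ for an integrable function $v$. Then
\[
W_q\big(T(S_0),T(S_1)\big)\le CK+\int_0^1v(t)\,dt.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be independent of $S_t$, with distribution function $\sigma$. Then
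$F(S_t)+\Lambda$ has distribution function $\Psi(t,\cdot)$ and positive density
$\E\rho_y(S_t)$. Its quantile $u(t,\alpha)$ is continuous in $t\in[0,1]$, and
$\partial_tu=-\partial_t\Psi/\partial_y\Psi$ for $0<t<1$ by the implicit
function theorem. The substitution $\alpha=\Psi(t,y)$ and H\"older's inequality
give
\[
\int_0^1|\partial_tu|^q\,d\alpha
\le\int_\R\frac{(\E[R_t\rho_y(S_t)])^q}{(\E\rho_y(S_t))^{q-1}}\,dy
\le\int_\R\E[R_t^q\rho_y(S_t)]\,dy=\E R_t^q.
\]
By Minkowski's inequality,
$W_q(F(S_0)+\Lambda,F(S_1)+\Lambda)\le\int_0^1v$. It remains to use
\eqref{eq:FT}, $\|\Lambda\|_q\le C$ and $K\ge1$.
\end{proof}

Our path is the Bernoulli form of the randomized Lindeberg method
\cite{DZ,Koi}. Assume for now that $\|\xi_a\|,\|\xi_a'\|\le2$, and take all the
random terms in \eqref{eq:model} to be independent. Let $\eta_a$ be further
independent Bernoulli variables with mean $t$, and put
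\[
Z_a=\eta_a\xi_a+(1-\eta_a)\xi_a',\qquad
S=S_t=\mu+\sqrt t\,G+\sqrt{1-t}\,G'+\sum_aZ_a.
\]
For $0<t<1$ let $w_a=(\eta_a-t)/(t(1-t))$. Then
\[
\E w_a=0,\quad|w_a|\ge1,\quad\E|w_a|=2,\quad\E Z_a=0,\quad
\E[w_aZ_a^{\otimes r}]=m_{a,r},
\]
where $m_{a,r}$ is now defined for all $r\ge1$ and $m_{a,1}=0$. Since $f_y$ has
bounded derivatives, $\Psi$ has the regularity required in Lemma
\ref{lem:path}. Differentiation of the Bernoulli weights and Gaussian
integration by parts give
\begin{equation}\label{eq:der}
\partial_t\Psi(t,y)=\tfrac12\E D^2f_y(S)[\Gamma-\Gamma']+\sum_a\E[w_af_y(S)].
\end{equation}
Finally, put
\[
\nu_a=\big(\E(\|\xi_a\|+\|\xi_a'\|)^{2s}\big)^{1/(2s)},\qquad
b_a=\|\xi_a\|+\|\xi_a'\|+\nu_a\le8.
\]

The following lemma trades each unmatched moment for a centered random tensor
paired with a derivative at the full sum $S$. The point $S$ is the same for all
$a$, so these tensors can be added before any absolute value is taken. For $s=2$
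the effect is the passage from third to fourth moments known for maxima from
\cite{Koi} and from the trapezoidal identity in \cite{CCKK}.

\begin{lemma}\label{lem:key}
Suppose that $\|\xi_a\|,\|\xi_a'\|\le2$ and $0<t<1$. For $s\le l\le2s-2$ there
are centered random $l$-tensors $V_{a,l}$, which are functions of
$(\eta_a,\xi_a,\xi_a')$ and do not depend on $y$, such that
$\|V_{a,l}\|\le C|w_a|b_a^l$ and
\begin{align*}
\E[w_af_y(S)]={}&\sum_{r=2}^s\frac1{r!}\E D^rf_y(S)[m_{a,r}]
+\sum_{l=s}^{2s-2}\E D^lf_y(S)[V_{a,l}]\\
&+O\Big(\nu_a^{2s}+\sum_{r=2}^{s-2}\|m_{a,r}\|\Big)\E\rho_y(S).
\end{align*}
\end{lemma}

\begin{proof}
We drop the indices $a$ and $y$. Put $A_r=\E D^rf(S-Z)$, and write $\simeq$ for
equality up to $O(\nu^{2s})\E\rho(S)$. Call a random $l$-tensor $U$
\emph{admissible} if it is a function of $(\eta,\xi,\xi')$ and
$\|U\|\le C|w|b^l$. Since $w$ and $b$ are independent,
$\E[|w|b^l]\le C\nu^l$ for $l\le2s$. It follows that if $U$ is admissible of
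order $l\le2s$, then so are $\E U$, $U-\E U$ and $U\otimes Z$, with a larger
constant.

Let $U$ be admissible of order $l\le2s-2$. We expand $D^lf$ around $S-Z$, which
is independent of $(U,Z)$, and obtain
\begin{equation}\label{eq:taylor}
\E D^lf(S)[U]\simeq\sum_{i=0}^{2s-1-l}\frac1{i!}
A_{l+i}\big[\E(U\otimes Z^{\otimes i})\big].
\end{equation}
Indeed, by Lemma \ref{lem:smooth} and $\|Z\|\le2$, the remainder is at most
\[
C\,\E\rho(S-Z)\,\E\big[\|U\|\|Z\|^{2s-l}\big]\le C\nu^{2s}\E\rho(S).
\]

We claim that for each admissible $U$ of order $l\in[s,2s-2]$ there are centered
admissible $j$-tensors $V_j$, not depending on $y$, such that
\begin{equation}\label{eq:claim}
A_{l+1}[\E(U\otimes Z)]\simeq\sum_{j=l}^{2s-2}\E D^jf(S)[V_j].
\end{equation}
Apply \eqref{eq:taylor} to $V=U-\E U$. The term $i=0$ vanishes, and
$\E(V\otimes Z)=\E(U\otimes Z)$ because $\E Z=0$. Therefore
\[
A_{l+1}[\E(U\otimes Z)]\simeq\E D^lf(S)[V]
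-\sum_{i=2}^{2s-1-l}\frac1{i!}
A_{l+i}\big[\E\big((V\otimes Z^{\otimes(i-1)})\otimes Z\big)\big].
\]
The sum is empty when $l=2s-2$. Otherwise each of its terms is a multiple of the
left side of \eqref{eq:claim} for an admissible tensor of order in
$[l+1,2s-2]$. Downward induction on $l$ proves the claim.

Now \eqref{eq:taylor} with $l=0$ and $U=w$ gives
\[
\E[wf(S)]\simeq\sum_{r=2}^{2s-1}\frac1{r!}A_r[m_r].
\]
We treat three ranges of $r\ge2$. If $r\le s-2$, both $A_r[m_r]$ and
$\E D^rf(S)[m_r]$ are $O(\|m_r\|)\E\rho(S)$, so we may replace one by the other.
If $r\in\{s-1,s\}$, then \eqref{eq:taylor} with $U=m_r$, together with $\E Z=0$,
gives
\[
A_r[m_r]\simeq\E D^rf(S)[m_r]-\sum_{i=2}^{2s-1-r}\frac1{i!}
A_{r+i}\big[\E\big((m_r\otimes Z^{\otimes(i-1)})\otimes Z\big)\big].
\]
Here $r+i-1\ge s$, so \eqref{eq:claim} applies to every term of the sum. If
$r>s$, then \eqref{eq:claim} applies directly to $A_r[m_r]$, with
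$U=wZ^{\otimes(r-1)}$. Collecting the centered tensors of each order proves the
lemma.
\end{proof}

We shall use Rosenthal's inequality \cite{Ros} in the following form: for
independent random variables $y_a\ge0$ and $p\ge1$,
\begin{equation}\label{eq:ros}
\Big\|\sum_ay_a\Big\|_p\le
C_p\Big(\sum_a\E y_a+\Big(\sum_a\E y_a^p\Big)^{1/p}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Divide all arrays by any number larger than $(M_q/K)^{1/q}$ and all the
$(\Delta_r/K)^{1/r}$. Since $T$ is positively homogeneous, it suffices to prove
$W_q(T(X),T(X'))\le CK$ under the assumptions $M_q\le K$ and $\Delta_r\le K$.

We first truncate. Let
\[
\bar\xi_a=\xi_a1_{\{\|\xi_a\|\le1\}}-\E[\xi_a1_{\{\|\xi_a\|\le1\}}],\qquad
y_a=\|\xi_a\|1_{\{\|\xi_a\|>1\}}.
\]
Then $\|\bar\xi_a\|\le2$, and $\E y_a^r\le\E\|\xi_a\|^q$ for $1\le r\le q$.
Since $\xi_a$ is centered, the subtracted mean has norm at most $\E y_a$. Hence
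$\|\xi_a-\bar\xi_a\|\le y_a+\E y_a$, and \eqref{eq:ros} gives
$\|\sum_a(\xi_a-\bar\xi_a)\|_q\le CK$. Because $s\le q\le2s$, we also have, for
$r\le s$,
\begin{gather*}
\|\E\xi_a^{\otimes r}-\E\bar\xi_a^{\otimes r}\|
\le\E y_a^r+r2^{r-1}\E y_a\le C\E\|\xi_a\|^q,\\
\E\|\bar\xi_a\|^{2s}\le2^{2s}\E\|\xi_a\|^q.
\end{gather*}
We truncate the $\xi_a'$ in the same way. As $T$ is $1$-Lipschitz for
$\|\cdot\|$, we may assume from now on that
\begin{equation}\label{eq:reduced}
\|\xi_a\|,\|\xi_a'\|\le2,\qquad\sum_a\nu_a^{2s}\le CK,\qquad
\Delta_r\le CK\quad(2\le r\le s).
\end{equation}

Insert Lemma \ref{lem:key} into \eqref{eq:der}, sum over $a$, and only then
apply Lemma \ref{lem:smooth}. By \eqref{eq:reduced},
\[
|\partial_t\Psi(t,y)|\le\E[R_t\rho_y(S_t)],\qquad
R_t=CK+C\sum_{l=s}^{2s-2}\Big\|\sum_aV_{a,l}\Big\|.
\]
Fix $l$. The tensors $V_{a,l}$ are independent and centered, and each has at most
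$N^{2s}$ entries. Symmetrization, followed by Hoeffding's inequality for the
random signs and a union bound over the entries, gives
\[
\Big\|\sum_aV_{a,l}\Big\|_q\le
C\sqrt K\,\Big\|\sum_a\|V_{a,l}\|^2\Big\|_{q/2}^{1/2}.
\]
For $p\in\{2,q\}$ we have $lp\ge2s$. Since $b_a\le8$, it follows that
\[
\E\|V_{a,l}\|^p\le C\|w_1\|_q^p\,\nu_a^{2s}.
\]
By \eqref{eq:ros} and \eqref{eq:reduced},
\[
\Big\|\sum_a\|V_{a,l}\|^2\Big\|_{q/2}\le C\|w_1\|_q^2(K+K^{2/q})
\le CK\|w_1\|_q^2.
\]
Consequently
\[
\|R_t\|_q\le CK\|w_1\|_q\le CK\big(t^{1/q-1}+(1-t)^{1/q-1}\big).
\]
The integral of the right side over $(0,1)$ is at most $CK$, and Lemma
\ref{lem:path} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $B$ be binomial with parameters $2s$ and $1/2$. Let $\theta$ and $\theta'$
have the laws of $B-s$ given that $B$ is even and odd, respectively. Both are
symmetric and bounded by $s$. For any function $g$, the difference
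$\E g(\theta)-\E g(\theta')$ is $2^{1-2s}$ times the $2s$-th central difference
of $g$ at zero. So the first $2s-1$ moments agree, and $\E\theta^2=s/2$. The
second central difference of $|x|$ on the integers is $2\cdot1_{\{0\}}$, whence
\[
\kappa:=\big|\E|\theta|-\E|\theta'|\big|=2^{2-2s}\binom{2s-2}{s-1}>0.
\]

Let $\ell=\lfloor\log_2(n\vee m)\rfloor$, so that $cK\le\ell\le k$, and let
$0<p<1$. Consider the random vector in $\R^\ell$ which, with probability
$p\ell/k$, is $\theta$ times a uniformly chosen standard basis vector, and is
zero otherwise. Let $U$ be the sum of $k$ independent copies. List the numbers
$\langle v,U\rangle$, $v\in\{-1,1\}^\ell$, along the longer side of the matrix
$X$, with repetitions if needed, and let $X$ be constant along the other side.
Define $U'$ and $X'$ from $\theta'$. Then $T(X)=\pm\sum_i|U_i|$, with a sign that
depends only on the shape, and $0<M_q\le2s^q\ell$.

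The number $L$ of summands that choose a given coordinate $i$ is binomial with
mean $p$. Hence
\[
\big|\E|U_i|-p\E|\theta|\big|\le s\E[L1_{\{L\ge2\}}]\le sp^2,
\]
and the same holds for $U'$ and $\theta'$. Thus
$|\E T(X)-\E T(X')|\ge\ell(p\kappa-2sp^2)$. The Gaussian counterpart of $U_i$
has mean absolute value $\sqrt{ps/\pi}$, while $\E|U_i|\le ps$. If $p$ is small
enough in terms of $s$, both differences of expected min-max values are at least
$c\ell$. This proves the proposition, since $K^{1-1/q}M_q^{1/q}\le C\ell$.
\end{proof}

We turn to Theorem \ref{thm:lower}. The tensor will be the tree of a
deterministic communication protocol between two players, Alice and Bob. The
next two lemmas are forms of the correspondence between protocols and monotone
formulas due to Karchmer and Wigderson \cite{KW}.

\begin{lemma}\label{lem:kw}
Let $\mathcal A,\mathcal B\subset\R^M$ be nonempty and let $\varepsilon>0$.
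Suppose that when Alice holds $y\in\mathcal A$ and Bob holds $y'\in\mathcal B$, a
deterministic protocol of at most $D$ bits produces a transcript that determines
a function $g(x)=\pm x_i+u$ with $g(y)\ge\varepsilon$ and
$g(y')\le-\varepsilon$. Then there is an array $(g_j)$ of such functions, of
shape $2\times\dots\times2$ and order $2D$, for which $T((g_j(x))_j)$ is at least
$\varepsilon$ on $\mathcal A$ and at most $-\varepsilon$ on $\mathcal B$.
\end{lemma}

\begin{proof}
Discard the nodes of the protocol tree that no pair of inputs reaches. The pairs
reaching any other node form a nonempty product set $A\times B$. Going up from
the leaves, we attach to the node a function that is at least $\varepsilon$ on
$A$ and at most $-\varepsilon$ on $B$. At a leaf we take the output $g$. When
Alice speaks, $A$ is split and $B$ is unchanged, and we take the maximum of the
functions at the children. When Bob speaks we take their minimum. Duplicating
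subtrees makes the resulting tree complete, binary and alternating, with depth
$2D$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $M\ge2$. Suppose that Alice and Bob hold integer sequences $(u_i)$ and
$(u_i')$ of a common length at most $M$, with entries in $[-M,M]$ and
$\sum u_i>\sum u_i'$. They can find an index $i$ with $u_i>u_i'$ using
$O(\log M)$ bits.
\end{lemma}

\begin{proof}
Alice forms the bits $1_{\{u_i\ge v\}}$ for integers $-M<v\le M$, and Bob does
the same. Alice announces her number $L$ of ones; Bob has fewer. By \cite{AKS},
there is a sorting network of depth $O(\log n)$ on $n$ inputs. So the statement
``at least $L$ bits equal one'' has a formula of depth $O(\log M)$ in binary AND
and OR gates. It is true for Alice and false for Bob. They descend from its root.
At an OR gate Alice names a child that is true for her, and at an AND gate Bob
names one that is false for him. They end at a pair $(i,v)$ with
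$u_i\ge v>u_i'$.
\end{proof}

We now describe the random inputs. Let $k$ be large and $0<\gamma\le1/12$. Let
$H=2^h$ be the largest power of two not exceeding $k^{1/3-2\gamma}$, so that
$H\ge4$. Put
\[
\varepsilon=c_0\sqrt{H/k},\qquad r_0=\lceil4/\gamma\rceil,
\]
where $c_0\le1/2$ is an absolute constant chosen below. Let
$P=\mathbb F_2^h\setminus\{0\}$. A \emph{line} is a set $\{i,j,i+j\}$ with
$i,j\in P$ distinct. There are $(H-1)(H-2)/6\ge H^2/16$ lines. Define
\[
Q(z)=\sum_{\text{lines }\{i,j,l\}}z_iz_jz_l,\qquad
\kappa=\frac{(H-1)(H-2)}{6\sqrt k}.
\]
For independent uniform $\omega_a\in\mathbb F_2^h$ put
\[
Y_i=k^{-1/2}\sum_{a=1}^k(-1)^{\langle i,\omega_a\rangle},\qquad i\in P.
\]
This vector is centered and has identity covariance. Let $Y'$ be a standard
Gaussian vector in $\R^P$.

Given $y\in\R^P$ and offsets $u\in[0,1)^P$, put $z_i=\lfloor y_i+u_i\rfloor$.
Call $i$ \emph{unstable} if $y_i+u_i$ is at distance less than $\varepsilon$ from
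an integer, and let $I$ be the set of unstable indices. Call $(y,u)$ \emph{good}
if $|I|\le r_0$ and $\|y\|\le k$. In that case let $Q^-(y,u)$ and $Q^+(y,u)$ be
the minimum and the maximum of $Q(z+v)$ over all $v\in\{-1,0,1\}^P$ supported on
$I$. Otherwise put $Q^-=-k^4$ and $Q^+=k^4$. In all cases $Q^\pm$ are integers in
$[-k^4,k^4]$.

\begin{lemma}\label{lem:gap}
Let $U$ be uniform on $[0,1)^P$ and independent of $Y,Y'$. If $c_0$ is small
enough and $k$ is large enough, then
\[
\E Q^-(Y,U)\ge3\kappa/4,\qquad\E Q^+(Y',U)\le\kappa/4.
\]
\end{lemma}

\begin{proof}
Let $z$ and $I$ be formed from $(Y,U)$ or from $(Y',U)$. Given the unrounded
vector, the $z_i$ are independent, their means are its coordinates, and they
differ from these by at most one. In particular $\E z_i^6\le C$. On every line
$\E Y_iY_jY_l=k^{-1/2}$. Thus $\E Q(z)=\kappa$ in the first case and $\E Q(z)=0$
in the second. It suffices to show that $\E|Q^\pm-Q(z)|\le\kappa/4$ in both.

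Two distinct points lie on exactly one line. Expanding $Q(z+v)$ therefore shows
that on the good event $|Q^\pm-Q(z)|$ is at most
\[
R=\sum_{i\in I}|\partial_iQ(z)|+\sum_{\{i,j\}\subset I,\ i\ne j}|z_{i+j}|
+\#\{\text{lines contained in }I\}.
\]
The derivative $\partial_iQ(z)$ is the sum of $z_jz_{i+j}$ over $(H-2)/2$
disjoint pairs, none of which contains $i$. The product of two different terms
has expectation $1/k$ in the case of $Y$, because the four indices are distinct
and sum to zero. It has expectation zero in the case of $Y'$. Hence
\[
\E(\partial_iQ(z))^2\le CH+H^2/k\le CH.
\]
Given the unrounded vector and all the other offsets, an index is unstable with
probability $2\varepsilon$. It follows that
\[
\E R\le C\big(\varepsilon H^{3/2}+\varepsilon^2H^2+\varepsilon^3H^2\big)
\le C\varepsilon H^{3/2}=Cc_0H^2/\sqrt k.
\]
We fix $c_0$ so that this is at most $\kappa/8$.

Since $2\varepsilon H\le k^{-3\gamma}$, the good event fails with probability at
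most
\[
(2\varepsilon H)^{r_0}+2He^{-k^2/2}\le2k^{-12}.
\]
Also $\|Q(z)\|_2\le CH^2\le k^4$. By the Cauchy--Schwarz inequality, the
complement of the good event contributes at most $3k^{-2}$ to
$\E|Q^\pm-Q(z)|$. This is at most $\kappa/8$, because $\kappa\ge k^{-1/2}$.
\end{proof}

The protocol below deals with the few unstable coordinates by listing them. This
device comes from the theory of hazard-free circuits; see \cite{IKL} and, for the
associated communication game, \cite{IKS}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $J=k^{11}$ independent copies $(Y^b,Y'^b,U^b)$ of $(Y,Y',U)$, which we call
blocks. By Lemma \ref{lem:gap} and Chebyshev's inequality, each of the
inequalities
\[
\sum_bQ^-(Y^b,U^b)>J\kappa/2,\qquad\sum_bQ^+(Y'^b,U^b)<J\kappa/2
\]
fails with probability at most $16k^8/(J\kappa^2)\le16k^{-2}$. By Fubini's
theorem we can fix values $u^b$ of the offsets for which the two failure
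probabilities add up to at most $32k^{-2}\le1/k$. Define
\[
\mathcal A=\Big\{y:\sum_bQ^-(y^b,u^b)>J\kappa/2\Big\},\qquad
\mathcal B=\Big\{y':\sum_bQ^+(y'^b,u^b)<J\kappa/2\Big\}.
\]
We give a protocol as in Lemma \ref{lem:kw}.

\emph{Step 1.} By Lemma \ref{lem:search}, the players find a block $b$ with
$Q^-(y^b,u^b)>Q^+(y'^b,u^b)$. This strict inequality forces the block to be good
for both of them. We drop the index $b$, and write $z,I$ and $z',I'$ for their
rounded vectors and unstable sets.

\emph{Step 2.} They announce $I$ and $I'$, and then $z_i$ and $z_i'$ for all
$i\in I\cup I'$. This takes $O(r_0\log k)$ bits. If $z_i\ge z_i'+2$ for one of
these indices, they output $g(x)=x_i+u_i-z_i+1/2$. If $z_i'\ge z_i+2$, they
output $g(x)=z_i'-1/2-x_i-u_i$. In either case $g(y)\ge1/2$ and $g(y')\le-1/2$,
and the protocol ends.

\emph{Step 3.} Otherwise $|z_i-z_i'|\le1$ on $I\cup I'$. Alice replaces $z_i$ by
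$z_i'$ for $i\in I$, and Bob replaces $z_i'$ by $z_i$ for $i\in I'\setminus I$.
The new vectors $\hat z,\hat z'$ agree on $I\cup I'$, and
\[
Q(\hat z)\ge Q^-(y,u)>Q^+(y',u)\ge Q(\hat z').
\]
By Lemma \ref{lem:search} the players find a line on which the products of the
coordinates of $\hat z$ and of $\hat z'$ differ. They exchange these coordinates
and obtain an index $i$ with $\hat z_i\ne\hat z_i'$. Necessarily
$i\notin I\cup I'$. So $z_i\ne z_i'$, and both $y_i+u_i$ and $y_i'+u_i$ are at
distance at least $\varepsilon$ from the integers. They output
$g(x)=x_i+u_i-z_i$ if $z_i>z_i'$, and $g(x)=z_i'-x_i-u_i$ otherwise. In both
cases $g(y)\ge\varepsilon$ and $g(y')\le-\varepsilon$.

The protocol uses $O(\gamma^{-1}\log k)$ bits. Let $(g_j)$ be the array given by
Lemma \ref{lem:kw}, and put $X_j=g_j((Y^b)_b)$ and $X_j'=g_j((Y'^b)_b)$. Each
entry of $X$ is a constant plus or minus one coordinate $Y_i^b$. Hence $X$ has
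the required form, and $X'$ is Gaussian with the same mean and covariance. Since
$\varepsilon\ge c_0k^{-1/3-\gamma}/\sqrt2$, we have proved \eqref{eq:lower}.

For the last assertion, fix $\gamma$ and cut the binary tree into layers of
height $\lfloor(\gamma/2)\log_2k\rfloor$. For large $k$ the number of layers is
at most a constant $C_\gamma$. Each piece of a layer is an expression in minima
and maxima of $v\le k^{\gamma/2}$ arguments. By distributivity it is a minimum of
at most $2^v$ maxima over subsets of these arguments. After repeating entries, it
is thus the min-max value of a $2^v\times v$ matrix. Substituting these matrices
into each other gives a tensor with the same value of $T$, with entries among the
$g_j$, of order at most $2C_\gamma$, and with
$\log N\le2C_\gamma k^{\gamma/2}\le k^\gamma$ for large $k$. Adding indices that
take a single value makes the order independent of $k$.
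\end{proof}

\section{Discussion}

Theorem \ref{thm:main} and Proposition \ref{prop:sharp} determine the worst
coupling error for min-max statistics of matrices under a $q$-th moment
assumption, for every $q\ge2$, provided that the moments of the summands agree up
to order $2\vee\lceil q/2\rceil$. Two questions about bounded summands remain
open.

First, consider Gaussian approximation for tensors with $K$ bounded by a fixed,
sufficiently large power of $\log k$. Up to logarithms, the worst error lies
between $k^{-1/3}$, by Theorem \ref{thm:lower}, and $k^{-1/4}$, by Corollary
\ref{cor:iid}. We have not determined the exponent. Four shared moments already
give $k^{-3/8}$, so in this class matching higher moments improves the worst-case
power of $k$ even for bounded summands.

Second, the construction in Theorem \ref{thm:lower} needs many alternations of
minima and maxima. We do not know whether matrices with arbitrary covariance
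admit a Gaussian coupling at the rate $k^{-1/2}$, up to powers of $\log(knm)$.

\end{document}
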